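# Dynamic inverse problems: The worst-case memory of single-loop Gauss–Seidel solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop online methods for dynamic Electrical Impedance Tomography (EIT) spend only a few Gauss–Seidel sweeps per data frame on the forward and adjoint PDEs. Their regret theory needs these sweeps to forget old errors. We determine how long that can take when each frame starts from the iterate of the previous one. Our model is the five-point Dirichlet problem on a disc, with mesh width $h$ and $n$ sweeps per frame in any fixed order. The conductivity has bounded contrast, and its logarithm changes by at most $\delta\le1$ per frame. Up to constants that depend only on the contrast, the worst-case number of frames needed to halve an error is
$$\Bigl(1+\frac1{nh^2}\Bigr)\exp\Theta\Bigl(\sqrt{\delta/(nh^2)}\Bigr).$$
The exponential is attained by a rigidly rotating spiral of arbitrarily low contrast. Placed as a known background around an unknown inclusion, the spiral hides the inclusion from adjoint iterates started at zero. For fixed $n$, $\delta>0$, and small step lengths, the regret then grows from $O(h^{-2})$ with exact gradients to at least $e^{c/h}$ as $h\to0$, even if the forward PDE is solved exactly. A diagonal inner predictor removes the exponential from the contraction factor, at the price of an additional commutativity error of order $\delta$.

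## 1 Introduction and Motivation

In process monitoring with EIT, measurement frames can arrive faster than the governing PDE can be solved. Jauhiainen, Nabou and Valkonen [10] therefore run the online primal-dual method of [6] with only a few Gauss–Seidel sweeps per frame for the PDE and its adjoint. Their experiments use seven forward sweeps and one adjoint sweep, continued from the previous frame. Their regret bound rests on *tracking inequalities*, which say that the solver errors contract from frame to frame, up to perturbations. They verify these inequalities when the contraction factor of the sweeps exceeds the Lipschitz factor of the predictor that transfers the iterates between frames.

One may hope that this condition is an artefact of the analysis. Gauss–Seidel converges for every fixed conductivity, and on a resistor network it obeys a maximum principle however the conductivity moves. We show that the condition can indeed be removed in this setting, but only at an exponential price, which we determine.

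**Mathematical model of EIT.** We discretise the unit disc with mesh width $h$ and measure lengths in mesh cells. Thus $\Omega:=\{i\in\mathbb Z^2 : |i|<1/h\}$, and $\partial\Omega$ consists of the nodes outside $\Omega$ that have a neighbour in $\Omega$. For a fixed contrast $\Lambda>1$, a *conductivity* $x$ assigns a value $x_e=x_{ij}\in[1,\Lambda]$ to each edge $e=\{i,j\}$ of $\mathbb Z^2$. The potential solves
$$(A_xu)_i:=\sum_{j\sim i}x_{ij}(u_i-u_j)=b_i\quad(i\in\Omega),\qquad u=U\quad\text{on }\partial\Omega. \tag{1.1}$$
For $b=0$, this is a potential-to-current model with an ideal electrode at every boundary node. The adjoint equation has the same form.

Let $D_i:=\sum_{j\sim i}x_{ij}$ and $p_{ij}:=x_{ij}/D_i$. A Gauss–Seidel *sweep* visits the nodes of $\Omega$ in a fixed order and overwrites $u_i$ by $b_i/D_i+\sum_{j\sim i}p_{ij}u_j$. We write $R_x$ for the matrix of one sweep with $b=0$ and $U=0$. Its entries are non-negative, and its row sums are at most one.

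**Online tracking framework.** Frame $k$ has a conductivity $x^k$, data $(b^k,U^k)$, and an exact solution $S^k$ of (1.1). In [10], the role of $x^k$ is played by the predicted outer iterate. We call $(x^k)_{k\ge0}$ *$\delta$-admissible* if
$$|\log x_e^{k+1}-\log x_e^k|\le\delta\quad\text{for all $e$ and $k$}.$$
With the identity as the inner predictor, $u^k$ results from $n$ sweeps started at $u^{k-1}$. Hence
$$u^k-S^k=\Phi_k(u^{k-1}-S^k)\quad\text{for}\quad\Phi_k:=R_{x^k}^n. \tag{1.2}$$
The tracking inequalities of [10, Assumption 3.3] have the form
$$\kappa\|u^{k+1}-S^{k+1}\|_{k+1}\le\|u^k-S^k\|_k+\varepsilon_k\qquad(k\ge1), \tag{1.3}$$
where $\kappa>1$, the norms may depend on the frame, and $\varepsilon_k$ collects the perturbations. Negative powers of $\kappa-1$ enter both the step length condition and the regret bound; see [10, Lemma 3.5 and Theorem 3.6].

To study $\kappa$ without committing to particular frame-dependent norms, we use the worst-case *half-life*
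$$\mathcal H:=\min\bigl\{k\ge1 : \|\Phi_k\cdots\Phi_1\|_\infty\le\tfrac12\text{ for all $\delta$-admissible sequences}\bigr\}.$$
The governing parameter is the Péclet-type number
$$\mathrm{Pe}:=\frac{\delta}{nh^2}.$$
It compares the change of the medium in one frame with the contraction that $n$ sweeps achieve in a medium at rest.

**Contributions.** In Sections 2 and 3 we prove **matching bounds on the half-life**. For all $h\in(0,1]$, $n\ge1$, $\delta\in[0,1]$, and every ordering of the nodes,
$$c\Bigl(1+\frac1{nh^2}\Bigr)e^{c\sqrt{\mathrm{Pe}}}\le\mathcal H\le C\Bigl(1+\frac1{nh^2}\Bigr)e^{C\sqrt{\mathrm{Pe}}}, \tag{1.4}$$
where $c,C>0$ depend only on $\Lambda$. Thus $n\gtrsim\delta/h^2$ is necessary and sufficient for the half-life to stay within a constant factor of its static value.

The upper bound yields (1.3) for any number of sweeps. The lower bound comes from a spiral in rigid rotation, so it already occurs under incompressible transport, the dynamics used in [10]. It shows that $\kappa-1$ must be exponentially small in $\sqrt{\mathrm{Pe}}$, and that a change of norms gains only the logarithm of their distortion.

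In Section 4 we turn the spiral into an **exponential lower bound on the regret** of the complete algorithm. The example is a noise-free EIT problem with a known rotating background, a convex data term, an exact outer predictor, and a zero initial adjoint. In Section 5 we show that a **diagonal inner predictor** gives $\kappa\ge1+cnh^2$ for every $\delta\le1$. The choice of the identity predictor, made for simplicity in the experiments of [10], can therefore cost an exponential factor.

The analyses of single-loop and one-shot methods in [3, 7, 11] concern static problems. The closest work on products of changing averaging matrices is in probability and consensus theory. Changing graphs can produce exponential hitting and consensus times [2, 12], whereas a common stationary distribution restores the static bounds [14]. On lattices, oscillating uniformly elliptic conductances can make a random walk behave anomalously [1, 9]. Dembo, Huang and Zheng prove Gaussian bounds when the variation over dyadic time intervals is bounded [5, Proposition 1.11]. They also give a ballistic example whose speed is quadratic in the change per step [5, Remark 1.10].

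The drift that we exploit is known in physics, from Brownian motors [13] and from heat conduction in modulated materials [15]. To our knowledge, the square-root law (1.4), in either direction, and its consequences for single-loop methods are new.

Our results concern the two-dimensional model (1.1), and the constants are not optimised. We do not treat over-relaxation, Krylov, or multigrid methods. Nor do we claim to explain the particular instability observed in [10, Section 5].

**Notation and elementary results.** The letters $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change between occurrences. Constants with subscripts are fixed. We write $\mathbf 1$ for the vector of ones, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for unweighted norms. Given an orientation of $e=\{i,j\}$, we set $\nabla_eu:=u_j-u_i$. Each horizontal line contains at most $3/h$ nodes of $\Omega$. Hence, if $v$ vanishes outside $\Omega$, we have Friedrichs' inequality
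$$\langle A_xv,v\rangle\ge\|\nabla v\|_2^2\ge\tfrac19h^2\|v\|_2^2. \tag{1.5}$$

## 2 Tracking with any number of sweeps

In this section we prove the upper bound in (1.4). We first record a comparison principle in Section 2.1. In Section 2.2 we attach to each conductivity a barrier that every sweep improves, and that a small change of the conductivity perturbs only slightly. We balance these two effects in Section 2.3.

### 2.1 Assumptions and basic setup

The following is in force throughout the paper.

**Assumption 2.1 (Basic setup).** We have $\Lambda>1$, $h\in(0,1]$, $\delta\in[0,1]$, and an integer $n\ge1$. The ordering of $\Omega$ is arbitrary, but the same in all sweeps. Except in Section 5, the inner and adjoint predictors are the identity.

We number the sweeps by $t=1,2,\ldots$, so that sweep $t$ belongs to frame $\lceil t/n\rceil$. We write $u(t)$ for the iterate after sweep $t$, extended to $\partial\Omega$ by the boundary values used in that sweep. Thus $u^k=u(kn)$.

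Extend the ordering to $\mathbb Z^2$, with the nodes outside $\Omega$ coming first. For neighbours $i$ and $j$, let $\vartheta_{ij}:=0$ if $j$ precedes $i$, and $\vartheta_{ij}:=1$ otherwise. Then $\vartheta_{ij}+\vartheta_{ji}=1$. For $b=0$, the sweeps read
$$u_i(t)=(\mathcal Mu)_i(t):=\sum_{j\sim i}p_{ij}(t)\,u_j(t-\vartheta_{ij})\qquad(i\in\Omega).$$

**Lemma 2.2 (Comparison).** *Suppose that $u=\mathcal Mu$ and $\varphi\ge\mathcal M\varphi$ in $\Omega$, and $|u|\le\varphi$ on $\partial\Omega$, for $t_0<t\le t_1$. If $|u(t_0)|\le\varphi(t_0)$ in $\Omega$, then $|u(t)|\le\varphi(t)$ in $\Omega$ for $t_0\le t\le t_1$.*

*Proof.* By induction along the node updates, $|u_i(t)|\le(\mathcal M|u|)_i(t)\le(\mathcal M\varphi)_i(t)\le\varphi_i(t)$. ∎

### 2.2 Barriers

The conductivity has no spatial regularity, so a useful barrier has to depend on it. We build the barrier from localised pieces on a length scale $\lambda$. This keeps its sensitivity to the conductivity independent of the size of the domain.

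**Lemma 2.3.** *There exist $\gamma,C_0>1$, depending only on $\Lambda$, with the following property. For every integer $\lambda\ge1$ and every conductivity $x$, there is a function $\chi_x:\mathbb Z^2\to(0,\infty)$ such that:*

*(i) $\displaystyle\sum_{j\sim i}p_{ij}\chi_x(j)\ge\Bigl(1+\frac1{4\Lambda\lambda^2}\Bigr)\chi_x(i)$ for all $i$.*

*(ii) $C_0^{-1}\gamma^{i_1/\lambda}\le\chi_x(i)\le C_0\gamma^{i_1/\lambda}$ for all $i=(i_1,i_2)$.*

*(iii) $\chi_{x'}\le(1+C_0\|\log x'-\log x\|_\infty)\chi_x$ for all conductivities $x'$.*

*For $\lambda=1$, the function $\chi_x$ can be chosen independent of $x$.*

*Proof.* Tile $\mathbb Z^2$ by the squares $\Sigma_m:=\lambda m+\{0,\ldots,\lambda-1\}^2$ for $m\in\mathbb Z^2$. Let $g_m=g_m[x]\in\ell^2(\mathbb Z^2)$ solve
$$A_xg_m+\lambda^{-2}g_m=\lambda^{-2}\mathbf 1_{\Sigma_m}. \tag{2.1}$$
Lemma A.2 provides $\epsilon_*>0$ and an integer $L\ge1$, depending only on $\Lambda$, such that $0\le g_m\le1$ and
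$$g_m\ge2\epsilon_*\ \text{ on }\Sigma_{m-(1,0)},\qquad g_m\le\epsilon_*\ \text{ on }\Sigma_l\ \text{ if }|l-m|_\infty>L, \tag{2.2}$$
$$\|g_m[x']-g_m[x]\|_\infty\le C\|x'-x\|_\infty. \tag{2.3}$$
Set $\gamma:=\max\{8\Lambda,1/\epsilon_*\}$. For $\lambda=1$, take $\chi_x(i):=\gamma^{i_1}$. The right-hand neighbour alone contributes at least $2\chi_x(i)$ to the sum in (i), and the other claims are trivial.

For $\lambda\ge2$, take
$$\chi_x(i):=\max_{m\in\mathbb Z^2}\gamma^{m_1}\bigl(g_m(i)-\epsilon_*\bigr).$$
Let $i\in\Sigma_l$. By (2.2), only the terms with $|m-l|_\infty\le L$ can be positive, and the term $m=l+(1,0)$ is at least $\gamma^{l_1}$. Hence the maximum is attained, and
$$\gamma^{l_1}\le\chi_x(i)\le\gamma^{l_1+L}.$$
This proves (ii). By (2.3), each of the relevant terms changes by at most $C\gamma^{l_1+L}\|x'-x\|_\infty$ when $x$ is replaced by $x'$. Since $\|x'-x\|_\infty\le\Lambda\|\log x'-\log x\|_\infty$, this proves (iii).

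The term $m=l$ is smaller than $\gamma^{l_1}$, so any maximiser $m$ has $i\notin\Sigma_m$. Moreover, $\chi_x\ge\gamma^{m_1}(g_m-\epsilon_*)$ everywhere, with equality at $i$. Therefore (2.1) gives
$$(A_x\chi_x)_i\le\gamma^{m_1}(A_xg_m)_i=-\lambda^{-2}\gamma^{m_1}g_m(i)\le-\lambda^{-2}\chi_x(i).$$
Dividing by $D_i\le4\Lambda$ yields (i). ∎

### 2.3 The upper bound

In one frame, the sweeps improve the barrier by a relative amount of order $n/\lambda^2$, while the motion perturbs it by a relative amount of order $\delta$. This suggests taking $\lambda$ of order $\sqrt{n/\delta}$.

**Theorem 2.4 (Upper bound).** *Under Assumption 2.1, $\mathcal H\le C\bigl(1+\frac1{nh^2}\bigr)e^{C\sqrt{\mathrm{Pe}}}$.*

*Proof.* Interpreting the square root as $\infty$ when $\delta=0$, let
$$\lambda_*:=\min\Bigl\{\frac1h,\sqrt{\frac n{8\Lambda C_0\delta}}\Bigr\},\qquad\lambda:=\max\{1,\lfloor\lambda_*\rfloor\},\qquad\mu:=\frac n{4\Lambda\lambda^2}.$$
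Then $\lambda_*/2\le\lambda\le1/h$. Take a $\delta$-admissible sequence and write $\chi_k:=\chi_{x^k}$. If $\lambda\ge2$, then $C_0\delta\le\mu/2$. If $\lambda=1$, then $\chi_k$ does not depend on $k$. In both cases,
$$\chi_k\le(1+\mu/2)\chi_{k-1}. \tag{2.4}$$
By Lemma 2.3 (ii), we may multiply all the barriers by one constant so that
$$\underline\chi\le\chi_k\le\tfrac12\quad\text{on }\Omega\cup\partial\Omega,\qquad\text{where}\quad\underline\chi=c\gamma^{-4/(h\lambda)}\ge ce^{-C\sqrt{\mathrm{Pe}}}.$$

Suppose that $v\le1-\alpha\chi_k$ in $\Omega$ for some $\alpha\in[0,2]$. The zero boundary values satisfy the same inequality. By Lemma 2.3 (i), an update of node $i$ produces a value of at most $1-\alpha(1+\mu/n)\chi_k(i)$. In particular, the original inequality survives each update, and so
$$R_{x^k}v\le1-\alpha(1+\mu/n)\chi_k.$$
We apply this $n$ times to $v=1-\chi_{k-1}$, reducing $\alpha$ to $2$ whenever it exceeds $2$. By (2.4), we may start from $\alpha=(1+\mu/2)^{-1}$. The final value of $\alpha$ is at least
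$$\min\Bigl\{2,\frac{1+\mu}{1+\mu/2}\Bigr\}\ge1+\tfrac13\min\{\mu,1\}.$$
With $\eta:=\frac13\min\{\mu,1\}\underline\chi$, it follows that
$$\Phi_k(1-\chi_{k-1})\le1-\chi_k-\eta\le(1-\eta)(1-\chi_k).$$
The matrices $\Phi_k$ are non-negative, and $\frac12\le1-\chi_k\le1$. Hence $\|\Phi_k\cdots\Phi_1\|_\infty\le2(1-\eta)^k$, and $\mathcal H\le\lceil2/\eta\rceil$. Since $\mu\ge nh^2/(4\Lambda)$, the claim follows. ∎

A finite half-life gives the tracking inequality in weighted maximum norms that depend only on the frames seen so far.

**Corollary 2.5 (Verification of tracking).** *Along any $\delta$-admissible sequence, (1.3) holds with*
$$\kappa=1+\frac1{2\mathcal H}\qquad\text{and}\qquad\varepsilon_k=\|S^{k+1}-S^k\|_\infty,$$
*in norms that satisfy $\|v\|_k\le\|v\|_\infty\le2\mathcal H\|v\|_k$.*

*Proof.* Let $\varphi^0:=\mathbf 1$, $\varphi^{k+1}:=\Phi_{k+1}\varphi^k+\mathbf 1$, and $\|v\|_k:=\max_i|v_i|/\varphi_i^k$. Any product of $l$ consecutive matrices $\Phi_j$ has norm at most $2^{-\lfloor l/\mathcal H\rfloor}$, so $1\le\varphi^k\le2\mathcal H$. If $|v|\le\varphi^k$, then
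$$|\Phi_{k+1}v|\le\varphi^{k+1}-\mathbf 1\le\Bigl(1-\frac1{2\mathcal H}\Bigr)\varphi^{k+1}.$$
Thus $\kappa\|\Phi_{k+1}v\|_{k+1}\le\|v\|_k$. Now use (1.2) and the triangle inequality. ∎

## 3 Construction of a trapping conductivity

We now show that the exponential in Theorem 2.4 does occur. It is classical to read relaxation sweeps as time steps of an evolution equation [8]. For a smooth conductivity $x=e^V$, that equation is
$$\partial_su=x^{-1}\nabla\cdot(x\nabla u)=\Delta u+\nabla V\cdot\nabla u.$$
The factor $x^{-1}$ comes from the diagonal of the splitting. It acts as a heat capacity that moves with the conductivity, which is the situation in which a travelling pattern creates a drift [15].

In Section 3.1 we choose $V$ so that this drift keeps boundary values away from the centre. We transfer the construction to the sweeps in Section 3.2, and derive the lower bounds in Section 3.3.

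### 3.1 The rotating spiral

For $a\in(0,\frac12]$, let $q(z):=1+a\cos z$ and $\nu:=1-\sqrt{1-a^2}>0$. The mean of $1/q$ over a period is $1/(1-\nu)$. Hence $(1-\nu-q-q')/q$ has mean zero, and is the derivative of a smooth $2\pi$-periodic function $V_0$ with $\min V_0=0$. By construction,
$$q'+V_0'q+q-1=-\nu. \tag{3.1}$$
Since $V_0'=O(a)$, we can fix $a$ so that
$$0\le V_0\le\log\Lambda_0\quad\text{for}\quad\Lambda_0:=\min\{\Lambda,17/16\}.$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Let $(r,\theta)$ be the polar coordinates of $\xi\in\mathbb R^2$, and let $z:=r+\theta-s$. For a radius $\varrho\ge2$, define
$$V(\xi,s):=\zeta(r-\varrho)V_0(z),\qquad\psi(\xi,s):=\zeta(r-\varrho)(r-\varrho+a\sin z).$$
The function $V(\cdot,s)$ is an Archimedean spiral pattern, rotated by the angle $s$. Both $V$ and $\psi$ are smooth on $\mathbb R^2\times\mathbb R$, and their derivatives of orders one to three are bounded uniformly in $\varrho$.

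**Lemma 3.1 (Drift).** *Let $\mathcal L\psi:=\Delta\psi+\nabla V\cdot\nabla\psi-\partial_s\psi$. If $\varrho$ exceeds a constant that depends only on $\Lambda$, then $\mathcal L\psi\le-\nu/2$ for $r\ge\varrho+2$.*

*Proof.* In this region the cutoff equals one. Using $\Delta z=\Delta r=1/r$, $\nabla z\cdot\nabla r=1$, and $|\nabla z|^2=1+r^{-2}$, we get
$$\Delta\psi=q'(1+r^{-2})+\frac qr,\qquad\nabla V\cdot\nabla\psi=V_0'\bigl(q+(q-1)r^{-2}\bigr),\qquad-\partial_s\psi=q-1.$$
By (3.1), the sum is $-\nu+O(1/r)$. ∎

Let $\delta>0$. For a constant $\omega_0\in(0,\frac18]$ to be fixed in Lemma 3.3, set
$$\omega:=\omega_0\delta,\qquad\lambda:=\sqrt{\frac n{2\omega}},\qquad\varrho:=\frac1{2h\lambda}=\sqrt{\frac{\omega_0\mathrm{Pe}}2}. \tag{3.2}$$
Then $\lambda\ge(2\omega_0)^{-1/2}\ge2$, and $\Omega$ has radius $2\varrho$ in the variable $\xi=i/\lambda$. With $m_e$ the midpoint of the edge $e$, the *spiral* is the sequence
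$$x_e^k:=\exp V(m_e/\lambda,k\omega). \tag{3.3}$$
It samples a pattern that turns by the angle $\omega$ per frame. It is $\delta$-admissible once $\omega_0\|V_0'\|_\infty\le1$, which we require.

The *core* $\mathcal E_0$ is the set of edges with $|m_e|\le1/(2h)$, and the *core nodes* are their endpoints. The spiral equals one on the core.

### 3.2 Sweeps as time steps

Depending on the ordering, some nodes use mostly new values and others mostly old ones. A bounded shift of time at each node evens this out.

**Lemma 3.2 (Local clocks).** *For every $\eta>0$, there is an integer $\ell$, independent of the ordering, and a function $o:\mathbb Z^2\to[0,\ell]$, such that $d_{ij}:=\vartheta_{ij}+o_i-o_j$ satisfies*
$$\Bigl|\frac14\sum_{j\sim i}d_{ij}-\frac12\Bigr|\le\eta\quad\text{for all }i.$$

*Proof.* Let $W:=\mathrm{Id}-A_1/8$ be the transition matrix of the lazy simple random walk, and let $f_i:=\frac14\sum_{j\sim i}(\vartheta_{ij}-\frac12)$. Set
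$$o:=\frac\ell2-\frac12\sum_{m=0}^{\ell-1}W^mf.$$
Since $|f|\le\frac12$, we have $0\le o\le\ell$. The quantity to be bounded is $f+\frac14A_1o=W^\ell f$. As $\vartheta_{ij}-\frac12$ is antisymmetric, summation by parts gives
$$\|W^\ell f\|_\infty\le\frac18\sum_e|\nabla_e\pi|\quad\text{for}\quad\pi_j:=(W^\ell)_{0j}.$$
By Parseval's identity, $\|\nabla\pi\|_2=O(\ell^{-1})$. By the Cauchy–Schwarz inequality, the edges within distance $\ell^{3/4}$ of the origin therefore contribute $O(\ell^{-1/4})$. By Chebyshev's inequality, the other edges contribute $O(\ell^{-1/2})$. It suffices to take $\ell$ large. ∎

The next lemma is our main estimate. It allows small changes of the conductivity on the core, which we will need in Section 4.

**Lemma 3.3 (Shielding).** *There exist $\omega_0,\epsilon_0,\beta,C_*>0$ and $\mathrm{Pe}_0\ge1$, depending only on $\Lambda$, such that the following holds when $\mathrm{Pe}\ge\mathrm{Pe}_0$. Suppose that the sweeps $t_0+1,\ldots,t_1$ use $b=0$, boundary values in $[-1,1]$, and conductivities that agree with (3.3) outside the core and lie in $[1,1+\epsilon_0]$ on the core. If $u(t_0)=0$ in $\Omega$, then at every core node $i$,*
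$$|u_i(t_1)|\le C_*\Bigl(1+\frac{t_1-t_0}{\lambda^2}\Bigr)e^{-\beta\varrho}.$$

*Proof.* For an $\eta\in(0,\frac18]$ to be chosen, take $\ell$ and $o$ from Lemma 3.2. Define
$$T_i(t):=\frac{t+o_i}{2\lambda^2},\qquad\psi_i(t):=\psi\bigl(i/\lambda,T_i(t)\bigr).$$
Fix $i\in\Omega$ and a sweep $t$ in frame $k$. Put $\Delta_j:=\psi_j(t-\vartheta_{ij})-\psi_i(t)$ for $j\sim i$. Below, all derivatives are evaluated at $(i/\lambda,T_i(t))$, and the constant in $O_\ell$ may depend on $\ell$.

*Step 1: consistency.* We have $T_j(t-\vartheta_{ij})=T_i(t)-d_{ij}/(2\lambda^2)$ and $|d_{ij}|\le\ell+1$. Taylor's theorem gives
$$\Delta_j=\frac{(j-i)\cdot\nabla\psi}\lambda+\frac{(j-i)\cdot\nabla^2\psi\,(j-i)-d_{ij}\partial_s\psi}{2\lambda^2}+O_\ell(\lambda^{-3}).$$
If $i$ is a core node, then $i$ and its neighbours lie in the region $r\le\varrho+1$, so all $\Delta_j$ vanish. Otherwise, the four edges at $i$ are given by (3.3). Since $|k\omega-T_i(t)|\le\omega+\ell/(2\lambda^2)$, we then have
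$$p_{ij}=\frac14+\frac{(j-i)\cdot\nabla V}{8\lambda}+O(\omega/\lambda)+O_\ell(\lambda^{-2}).$$
We multiply the two expansions and sum over $j$. Using $\sum_j(j-i)=0$, $\sum_j(j-i)(j-i)^\top=2\,\mathrm{Id}$, and Lemma 3.2, we obtain
$$4\lambda^2\sum_{j\sim i}p_{ij}\Delta_j=\mathcal L\psi+O(\eta+\omega)+O_\ell(\lambda^{-1}). \tag{3.4}$$
At every node, including the core nodes, $|p_{ij}-\frac14|\le C(\epsilon_0+\lambda^{-1})$. Hence also
$$2\lambda^2(T-\mathcal MT)_i(t)=\sum_{j\sim i}p_{ij}d_{ij}\ge\frac12-\eta-C(\ell+1)(\epsilon_0+\lambda^{-1}). \tag{3.5}$$

*Step 2: choice of constants.* Let $C_1$ be a bound on $1+|\nabla\psi|$ that is independent of $\varrho$. We first fix $\eta$ small, which fixes $\ell$. We then fix $\omega_0$ and $\epsilon_0$ small, recalling that $\omega\le\omega_0$ and $\lambda\ge(2\omega_0)^{-1/2}$. In this way we ensure that

- the error terms in (3.4) total at most $\nu/4$,
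- the right-hand side of (3.5) is at least $\frac14$, and
- $|\Delta_j|\le C_1/\lambda\le1$ and $\ell\le\lambda^2$.

Finally, we take $\mathrm{Pe}_0$ so large that $\varrho\ge2$ and Lemma 3.1 applies. Then $\sum_jp_{ij}\Delta_j\le C\lambda^{-2}$ at every node, and
$$\sum_{j\sim i}p_{ij}\Delta_j\le-\frac\nu{16\lambda^2}\quad\text{if }|i|\ge\lambda(\varrho+2).$$

*Step 3: a supersolution.* Let $\beta:=\nu/(16C_1^2)\le1$ and $\Psi_i(t):=e^{\beta\psi_i(t)}$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$(\mathcal M\Psi-\Psi)_i(t)\le\beta\Psi_i(t)\Bigl(\sum_{j\sim i}p_{ij}\Delta_j+\frac\nu{16\lambda^2}\Bigr).$$
The right-hand side is non-positive if $|i|\ge\lambda(\varrho+2)$. At the remaining nodes, $\Psi\le e^3$. Hence $\mathcal M\Psi-\Psi\le C_2\lambda^{-2}$ throughout $\Omega$ for some $C_2$. By (3.5), $T-\mathcal MT\ge1/(8\lambda^2)$. Therefore
$$\varphi_i(t):=e^{-\beta(\varrho-1)}\Bigl(\Psi_i(t)+8C_2\Bigl(T_i(t)-\frac{t_0}{2\lambda^2}\Bigr)\Bigr)$$
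satisfies $\varphi\ge\mathcal M\varphi$, and it is positive for $t\ge t_0$.

On $\partial\Omega$ we have $r\ge2\varrho$, so $\psi\ge\varrho-1$ and $\varphi\ge1$. Lemma 2.2 gives $|u|\le\varphi$. At the core nodes $\Psi=1$, and the claim follows. ∎

### 3.3 Lower bounds

We enlarge $\mathrm{Pe}_0$ so that $\mathrm{Pe}\ge\mathrm{Pe}_0$ implies $e^{\beta\varrho}\ge6C_*$. For such $\mathrm{Pe}$, set $t_*:=\lambda^2e^{\beta\varrho}/(6C_*)$. By (3.2),
$$h^2t_*=\frac{e^{\beta\varrho}}{24C_*\varrho^2}\ge ce^{c\sqrt{\mathrm{Pe}}}\qquad\text{and}\qquad\frac{t_*}n\ge\frac1{2\omega}\ge4. \tag{3.6}$$
Let $R(t)$ be the matrix of sweep $t$ for the spiral. Apply Lemma 3.3 with boundary values equal to one. Then $\mathbf 1-u$ starts from $\mathbf 1$ and has zero boundary values. Consequently,
$$R(t_1)\cdots R(t_0+1)\mathbf 1\ge\tfrac23\quad\text{at the core nodes, whenever }0\le t_1-t_0\le t_*. \tag{3.7}$$

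**Theorem 3.4 (Lower bound).** *Under Assumption 2.1, $\mathcal H\ge c\bigl(1+\frac1{nh^2}\bigr)e^{c\sqrt{\mathrm{Pe}}}$.*

*Proof.* If $\mathrm{Pe}\ge\mathrm{Pe}_0$, then (3.7) gives $\mathcal H>t_*/n$. Also $nh^2=\delta/\mathrm{Pe}\le1$, so the claim follows from (3.6).

If $\mathrm{Pe}<\mathrm{Pe}_0$, the exponential is bounded. As $\mathcal H\ge1$, it suffices to show that $\mathcal H\ge c/(nh^2)$. Take $x^k\equiv1$, and let $u$ start from zero with $b=0$ and boundary values one. With $o$ and $\ell$ from Lemma 3.2 for $\eta=\frac14$, the function
$$\varphi_i(t):=h^2|i|^2+4h^2(t+o_i)$$
satisfies $\varphi\ge\mathcal M\varphi$ in $\Omega$ and $\varphi\ge1$ on $\partial\Omega$. The definition of $\mathcal H$ and Lemma 2.2 give, at the origin,
$$\tfrac12\le u_0(n\mathcal H)\le4h^2(n\mathcal H+\ell)\le4(1+\ell)nh^2\mathcal H.\qquad∎$$

This completes the proof of (1.4). The next corollary shows that the freedom to choose the norms in (1.3) helps very little.

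**Corollary 3.5 (Best tracking factor).** *Let $\mathrm{Pe}\ge\mathrm{Pe}_0$. Suppose that, for the spiral and some data, (1.3) holds for every $u^0$ with $\varepsilon_k$ independent of $u^0$, in norms that satisfy $\|v\|_k\le\|v\|_\infty\le\Gamma\|v\|_k$. Then*
$$\log\kappa\le Cnh^2e^{-c\sqrt{\mathrm{Pe}}}\log(2\Gamma).$$

*Proof.* Take $u^0=s\mathbf 1$, divide (1.3) by $s$, and let $s\to\infty$. This gives $\kappa\|v^{k+1}\|_{k+1}\le\|v^k\|_k$ for $v^k:=\Phi_k\cdots\Phi_1\mathbf 1$. For $k=\lfloor t_*/n\rfloor$, (3.7) yields $\kappa^{k-1}\le\frac32\Gamma$. By (3.6), $k-1\ge t_*/(2n)$, and the claim follows. ∎

The long memory also matters when there is no initial error.

**Example 3.6 (Amplification of a fixed source).** Let $\mathrm{Pe}\ge\mathrm{Pe}_0$. Take the spiral with $U=0$ and $b=h^2\mathbf 1$, which discretises a unit source. Start from the exact solution $u^0=S^0\ge0$. By (1.5), the exact solutions are bounded in the discrete $L^2$ norm: $h\|S^k\|_2\le C$.

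On the other hand, $u(t)\ge R(t)u(t-1)+\frac{h^2}{4\Lambda}\mathbf 1$. Unrolling this recursion and using (3.6) and (3.7), we obtain
$$u_i^k\ge\frac{h^2t_*}{6\Lambda}\ge ce^{c\sqrt{\mathrm{Pe}}}\quad\text{at all core nodes, for all }k\ge t_*/n.$$

**Remark 3.7 (Jacobi sweeps and random walks).** The bounds (1.4) also hold for Jacobi sweeps. The proof of Theorem 2.4 is unchanged. In this section, one takes $\vartheta_{ij}=1$, $o=0$, $T_i(t)=t/(4\lambda^2)$, and $\lambda^2=n/(4\omega)$, and Lemma 3.2 is not needed.

For $n=1$, the vector $\Phi_k\cdots\Phi_1\mathbf 1$ then lists the survival probabilities of a random walk that sees the conductances $x^k,\ldots,x^1$. Admissibility is invariant under time reversal. Hence the worst-case median exit time from a disc of radius $N\ge1$ in $\mathbb Z^2$, among $\delta$-admissible conductances, lies between $cN^2e^{cN\sqrt\delta}$ and $CN^2e^{CN\sqrt\delta}$.

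## 4 Regret of the online primal-dual method

So far the conductivities have been prescribed. We now let [10, Algorithm 2.1] update them on the core, and treat the spiral as a known rotating background. We state the problem in Section 4.1, and compare exact and single-loop gradients in Section 4.2.

### 4.1 The problem and the algorithm

Let $\mathrm{Pe}\ge\mathrm{Pe}_0$, and equip $X:=\mathbb R^{\mathcal E_0}$ with the Euclidean norm. For $x\in[1,\Lambda_0]^{\mathcal E_0}$, let $[x]_k$ be the conductivity that equals $x$ on the core and frame $k$ of the spiral elsewhere. In this section, $x^k\in X$ denotes the outer iterate. The initial guess is $x^0\equiv1$, and the true inclusion is $x^\dagger\equiv\Lambda_0$.

We apply the potentials $U_j:=hj_1$ and measure the power
$$\Pi_k(u):=\sum_{j\in\partial\Omega}U_jI_j\quad\text{for the currents}\quad I_j:=\sum_{i\in\Omega,\ i\sim j}([x]_k)_{ij}(U_j-u_i).$$
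No core edge appears in this expression. Let $\mathcal E$ be the set of edges that meet $\Omega$. By summation by parts, the power at the exact state equals
$$\mathcal D_k(x):=\min\Bigl\{\sum_{e\in\mathcal E}([x]_k)_e|\nabla_eu|^2 : u=U\text{ on }\partial\Omega\Bigr\}.$$

The objective of frame $k$ is $E_k+F+G\circ K$, where
$$E_k(x):=\tfrac12\bigl(\mathcal D_k(x)-\mathcal D_k(x^\dagger)\bigr)^2.$$
Here $F$ is the indicator function of $[1,\Lambda_0]^{\mathcal E_0}$, $G=\alpha\|\cdot\|_{2,1}$ with $\alpha\ge0$, and $K$ is any discrete gradient on the core that annihilates constants. Thus $x^\dagger$ minimises every frame, with value zero.

The gradient has the components $(\nabla E_k(x))_e=\nabla_eu\,\nabla_ew$, where $u$ is the exact state. The reduced adjoint $w$ solves (1.1) for $[x]_k$, with $b=0$ and the boundary values
$$\bigl(\Pi_k(u)-\mathcal D_k(x^\dagger)\bigr)U. \tag{4.1}$$

The exact outer predictor rotates the background and leaves the core and the dual variable unchanged. Starting from $(x^0,y^0)=(x^0,0)$, the algorithm therefore reads
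$$x^k=\operatorname{prox}_{\tau F}(x^{k-1}-\tau g^k-\tau K^*y^{k-1}),\qquad y^k=\operatorname{prox}_{\sigma G^*}\bigl(y^{k-1}+\sigma K(2x^k-x^{k-1})\bigr).$$
We compare two choices of $g^k$.

- **Exact.** We take $g^k=\nabla E_k(x^{k-1})$.
- **Single-loop.** We take $g_e^k=\nabla_eu^k\,\nabla_ew^k$, where $u^k$ is any approximate state with $\|u^k\|_\infty\le2$. The adjoint iterate $w^k$ results from $n$ sweeps started at $w^{k-1}$, for the conductivity $[x^{k-1}]_k$ and the boundary values (4.1) with $u=u^k$. We start from $w^0=0$.

By the maximum principle, the bound on $u^k$ holds for exact forward solves, and for any number of forward sweeps if $\|u^0\|_\infty\le2$. The initialisation $w^0=0$ is exact if the inclusion first appears in frame 1.

We measure regret by $\sum_kE_k(x^k)$. Up to the factor $\tau$, this is the quantity bounded in [10, Corollary 2.5] when the comparison set consists of the constant sequence $(x^\dagger,0)$.

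### 4.2 Regret

**Theorem 4.1.** *Consider the problem of Section 4.1, with $\mathrm{Pe}$ larger than a constant that depends only on $\Lambda$. Let $\tau,\sigma>0$ satisfy $\tau\sigma\|K\|^2<1$, and set $\tau_*:=\tau/(1-\tau\sigma\|K\|^2)$.*

*(i) With exact gradients and $\tau_*\le c$,*
$$\sum_{k=1}^\infty E_k(x^k)\le\frac C{\tau h^2}.$$

*(ii) With single-loop gradients,*
$$E_k(x^k)\ge c\quad\text{for all}\quad1\le k\le\frac{ch}{\sqrt{\tau_*}}\,e^{c\sqrt{\mathrm{Pe}}}.$$

*Proof.* Write $z=(x,y)$. As in [10, Section 2.1], the step has the implicit form $0\in H(z^k)+(g^k,0)+M(z^k-z^{k-1})$, where
$$H(z):=\begin{pmatrix}\partial F(x)+K^*y\\\partial G^*(y)-Kx\end{pmatrix},\qquad M:=\begin{pmatrix}\tau^{-1}\mathrm{Id}&-K^*\\-K&\sigma^{-1}\mathrm{Id}\end{pmatrix}.$$
The operator $M$ is positive definite, and Young's inequality gives $\|x\|_2^2\le\tau_*\|z\|_M^2$. The operator $H$ is monotone, and both $z^0$ and $z^\dagger:=(x^\dagger,0)$ are zeros of it. Hence
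$$\langle g^k,x^k-\bar x\rangle+\langle z^k-z^{k-1},z^k-\bar z\rangle_M\le0\quad\text{for }\bar z=(\bar x,0)\in\{z^0,z^\dagger\}. \tag{4.2}$$
Testing the definition of $\mathcal D_k$ with $\bar u_i:=hi_1$ shows that every exact state satisfies $\|\nabla u\|_2^2\le\mathcal D_k(x)\le C$. Here and below, norms of gradients are taken over $\mathcal E$.

(i) The function $\mathcal D_k$ is concave and non-decreasing. Thus $\mathcal D_k(x^\dagger)-\mathcal D_k$ is convex and non-negative on the box, and $E_k$ is convex there. The derivative $\dot u$ of the state in a direction $\xi\in X$ satisfies $\|\nabla\dot u\|_2\le\|\xi\|_\infty\|\nabla u\|_2$. Moreover,
$$\mathcal D_k'(x)\xi=\sum_{e\in\mathcal E_0}\xi_e|\nabla_eu|^2,\qquad\mathcal D_k''(x)[\xi,\xi]=2\sum_{e\in\mathcal E_0}\xi_e\nabla_eu\,\nabla_e\dot u.$$
Hence $E_k''(x)[\xi,\xi]\le L_E\|\xi\|_2^2$ for a constant $L_E$. Convexity and the descent inequality give
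$$\langle g^k,x^k-x^\dagger\rangle\ge E_k(x^k)-\frac{L_E}2\|x^k-x^{k-1}\|_2^2.$$
If $\tau_*L_E\le1$, then (4.2) and the three-point identity yield
$$E_k(x^k)+\tfrac12\|z^k-z^\dagger\|_M^2\le\tfrac12\|z^{k-1}-z^\dagger\|_M^2.$$
We sum over $k$ and use $\|z^0-z^\dagger\|_M^2=\tau^{-1}\|x^0-x^\dagger\|_2^2\le C/(\tau h^2)$.

(ii) With $\bar z=z^0$, (4.2) gives $\|z^k-z^0\|_M\le\|z^{k-1}-z^0\|_M+\sqrt{\tau_*}\|g^k\|_2$. Therefore
$$\|x^k-x^0\|_\infty\le\tau_*\sum_{l=1}^k\|g^l\|_2. \tag{4.3}$$
Let $\epsilon_1:=\min\{\epsilon_0,(\Lambda_0-1)/2\}$, and suppose that $\|x^l-x^0\|_\infty\le\epsilon_1$ for all $l<k$. There are at most $C/h$ boundary nodes, so the adjoint boundary values (4.1) are bounded by $C/h$. By linearity, Lemma 3.3 applies to the adjoint iterates. Since $ln/\lambda^2=2\omega l\le l$, it gives
$$|w_i^l|\le Ch^{-1}l\,e^{-\beta\varrho}\quad\text{at the core nodes, for }1\le l\le k.$$
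The core has at most $Ch^{-2}$ edges, and $|\nabla_eu^l|\le4$. Thus (4.3) yields
$$\|x^k-x^0\|_\infty\le C\tau_*h^{-2}k^2e^{-\beta\varrho}.$$
By induction, $\|x^k-x^0\|_\infty\le\epsilon_1$ for all $k\le ch\tau_*^{-1/2}e^{\beta\varrho/2}$. By (3.2), this covers the range in the statement.

It remains to bound the misfit of such an iterate. Let $u^\dagger$ be the exact state for $[x^\dagger]_k$. Using it as a competitor in $\mathcal D_k(x^k)$, we get
$$\mathcal D_k(x^\dagger)-\mathcal D_k(x^k)\ge\frac{\Lambda_0-1}2\sum_{e\in\mathcal E_0}|\nabla_eu^\dagger|^2. \tag{4.4}$$
The function $\bar u$ is harmonic for the unit conductivity, and $\Lambda_0\le17/16$. Hence
$$\|\nabla(u^\dagger-\bar u)\|_2^2=\|\nabla u^\dagger\|_2^2-\|\nabla\bar u\|_2^2\le\mathcal D_k(x^\dagger)-\|\nabla\bar u\|_2^2\le\tfrac1{16}\|\nabla\bar u\|_2^2.$$
As $h\to0$, the norms of $\nabla\bar u$ over $\mathcal E$ and $\mathcal E_0$ tend to $\sqrt\pi$ and $\sqrt\pi/2$. Since $h^2\le1/\mathrm{Pe}$ and $\sqrt\pi/4>\frac13$, the norm of $\nabla u^\dagger$ over $\mathcal E_0$ is at least $\frac13$ for large $\mathrm{Pe}$. Now (4.4) gives $E_k(x^k)\ge c$. ∎

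**Remark 4.2 (Step lengths and mesh refinement).** Fix $n$, $\delta>0$, and $\tau$, and keep $\tau_*\le c$. As $h\to0$, the total regret is $O(h^{-2})$ with exact gradients, and at least $e^{c/h}$ with single-loop gradients. Shorter steps do not help: the step length condition of [10, Assumption 2.2] bounds $\tau_*$ from above, and decreasing $\tau_*$ only extends the range in (ii).

There is no conflict with [10]. The bounds there depend on the tracking factor of the adjoint solver, to which Corollary 3.5 applies, and on commutativity errors, which need not vanish here.

## 5 A diagonal inner predictor

The framework of [10] allows the sweeps of frame $k+1$ to start from $Q_{k+1}u^k$ for an inner predictor $Q_{k+1}$. We finish by showing that a diagonal $Q_{k+1}$ removes the exponential from $\kappa$. The reason is that each sweep contracts a diagonally weighted Euclidean norm.

For $i\in\Omega$, let $\underline D_i$ be the sum of $x_{ij}$ over the neighbours $j$ that precede $i$, including those on $\partial\Omega$. With a superscript for the frame, set
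$$B_i^k:=\underline D_i^k+\frac{h^2}{18},\qquad\|v\|_k^2:=\sum_{i\in\Omega}B_i^kv_i^2,\qquad(Q_{k+1}v)_i:=\sqrt{B_i^k/B_i^{k+1}}\;v_i.$$

**Proposition 5.1.** *Along any $\delta$-admissible sequence, let $u^{k+1}$ result from $n$ sweeps started at $Q_{k+1}u^k$. Then (1.3) holds in the above norms, for all $k\ge0$, with*
$$\kappa=\Bigl(1+\frac{h^2}{90\Lambda}\Bigr)^{n/2}\qquad\text{and}\qquad\varepsilon_k=\|S^{k+1}-S^k\|_{k+1}+\delta\|S^k\|_{k+1}.$$

*Proof.* Let $v^+=R_xv$, and write $j\prec i$ when $j$ precedes $i$. With sums over the neighbours of $i$,
$$D_iv_i^+-\sum_{j\prec i}x_{ij}v_j^+=\sum_{j\succ i}x_{ij}v_j.$$
We multiply by $2v_i^+$, sum over $i\in\Omega$, and use $2v_i^+v_j\le(v_i^+)^2+v_j^2$ on the right. This gives
$$\langle A_xv^+,v^+\rangle+\sum_iD_i(v_i^+)^2\le\sum_i(D_i-\underline D_i)(v_i^+)^2+\sum_i\underline D_iv_i^2.$$
For $x=x^k$, (1.5) now yields $\|v^+\|_k^2+\frac{h^2}{18}\|v^+\|_2^2\le\|v\|_k^2$. Since $B_i^k\le5\Lambda$, it follows that
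$$\kappa\|\Phi_kv\|_k\le\|v\|_k. \tag{5.1}$$
By construction, $\|Q_{k+1}v\|_{k+1}=\|v\|_k$. By admissibility, the diagonal entries of $Q_{k+1}$ lie in $[e^{-\delta/2},e^{\delta/2}]\subset[1-\delta,1+\delta]$. We finish by applying (5.1) to
$$u^{k+1}-S^{k+1}=\Phi_{k+1}\bigl(Q_{k+1}(u^k-S^k)+(Q_{k+1}-\mathrm{Id})S^k+S^k-S^{k+1}\bigr).\qquad∎$$

**Remark 5.2 (The identity predictor).** In these norms, the identity has Lipschitz factor $L_Q\le e^{\delta/2}$ from one frame to the next. By (5.1), the contractivity condition $\zeta_u>L_Q$ of [10, Theorem 4.9 and Remark 4.11] holds whenever $\mathrm{Pe}\le c$. By Theorem 3.4, this is, up to the constant, the whole range in which the identity predictor retains the static half-life.

**Remark 5.3 (Remainder term).** The diagonal predictor does not preserve constants, which is the source of the term $\delta\|S^k\|_{k+1}$. This term is generally not summable, so Proposition 5.1 does not by itself give bounded regret. It does, however, remove the exponential amplification of Example 3.6. There, an energy estimate and (1.5) give $h\varepsilon_k\le C\delta$. Since $\kappa-1\ge cnh^2$, the diagonal predictor achieves
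$$h\|u^k-S^k\|_k\le C\,\mathrm{Pe}\quad\text{for all }k.$$
With the identity predictor, the same quantity eventually exceeds $ce^{c\sqrt{\mathrm{Pe}}}-C$, because the weights $B_i^k$ of the core nodes sum to at least $|\mathcal E_0|\ge ch^{-2}$.

## Appendix A Technical resolvent estimates

We prove here the properties of the solutions of (2.1) that were used in Lemma 2.3. The first lemma is a lattice version of Widman's hole-filling argument [16].

Fix a centre $i\in\mathbb Z^2$. For an integer $r\ge1$ and a function $F$ on the edges, write
$$\mathcal B_r:=\{j : |j-i|_\infty\le r\},\qquad[F]_r:=\sum_{e\subset\mathcal B_r}F_e^2.$$

**Lemma A.1.** *There is an $\alpha\in(0,1]$, depending only on $\Lambda$, with the following property. Let $\lambda\ge1$, and suppose that $z,f\in\ell^2(\mathbb Z^2)$ satisfy*
$$\sum_ex_e\nabla_ez\,\nabla_e\varphi=\sum_eF_e\nabla_e\varphi+\sum_jf_j\varphi_j$$
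*for a conductivity $x$ and all finitely supported $\varphi$. If $\|\nabla z\|_2\le M$, $\|f\|_2\le M/\lambda$, and $[F]_r\le M^2(r/\lambda)^\alpha$ for all $r$, then $[\nabla z]_r\le CM^2(r/\lambda)^\alpha$ for all $r$.*

*Proof.* Let $\bar z$ be the mean of $z$ over the ring $\{j : 2r\le|j-i|_\infty\le4r\}$. Take $\varphi:=\eta(z-\bar z)$, where the cutoff $\eta$ equals one on $\mathcal B_{2r}$, vanishes for $|j-i|_\infty\ge4r$, and is linear in $|j-i|_\infty$ in between.

On edges contained in $\mathcal B_{2r}$, we have $\nabla\varphi=\nabla z$. All other edges with $\nabla_e\varphi\ne0$ lie in the ring. By Poincaré's inequality on the ring, they contribute at most $CJ$ to $\|\nabla\varphi\|_2^2$, where $J:=[\nabla z]_{4r}-[\nabla z]_r$. Also $\|\varphi\|_2\le Cr\|\nabla\varphi\|_2$. The equation therefore gives
$$[\nabla z]_r\le CJ+\bigl([F]_{4r}^{1/2}+Cr\|f\|_2\bigr)\bigl([\nabla z]_r+CJ\bigr)^{1/2}.$$
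By Young's inequality, $[\nabla z]_r\le C_3(J+[F]_{4r}+r^2\|f\|_2^2)$ for some $C_3$ that depends only on $\Lambda$. With $\theta:=C_3/(1+C_3)<1$, this implies
$$[\nabla z]_r\le\theta[\nabla z]_{4r}+[F]_{4r}+r^2\|f\|_2^2.$$

Fix $\alpha\in(0,1]$ with $4^\alpha\theta<1$, and let $Y:=\sup_r(\lambda/r)^\alpha[\nabla z]_r<\infty$. The terms with $r\ge\lambda$ are at most $M^2$. Those with $r<\lambda$ are at most $4^\alpha\theta Y+5M^2$. Hence $Y\le CM^2$. ∎

We also use Delmotte's Gaussian estimates [4, Theorem 1.7]. They hold for the random walk on any weighted graph with volume doubling and a Poincaré inequality, in which every node has a loop and every edge or loop carries at least a fixed fraction of the weight of its endpoints. The constants in the estimates depend only on the constants in these hypotheses.

We apply this to $\mathbb Z^2$ with the edge weights $x_{ij}$ and the loop weights $8\Lambda-D_i\ge4\Lambda$. The hypotheses hold uniformly in $x$, by comparison with unit weights. The transition matrix is $W:=\mathrm{Id}-A_x/(8\Lambda)$, and the estimates read
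$$\frac cte^{-C|i-j|^2/t}\le(W^t)_{ij}\le\frac Cte^{-c|i-j|^2/t}\quad\text{for }t\ge\max\{1,|i-j|_1\}. \tag{A.1}$$
For $|i-j|_1>t$, the entry $(W^t)_{ij}$ vanishes.

**Lemma A.2.** *There exist $\epsilon_*>0$ and an integer $L\ge1$, depending only on $\Lambda$, such that for every integer $\lambda\ge1$, the solutions of (2.1) satisfy $0\le g_m\le1$, (2.2), and (2.3).*

*Proof.* With $s:=8\Lambda/(8\Lambda+\lambda^{-2})$, the Neumann series gives
$$g_m=(1-s)\sum_{t=0}^\infty s^tW^t\mathbf 1_{\Sigma_m}.$$
In particular, $0\le g_m\le1$.

Let $i\in\Sigma_{m-(1,0)}$ and $3\lambda^2\le t\le4\lambda^2$. Every $j\in\Sigma_m$ has $|i-j|_1\le3\lambda\le t$, so (A.1) gives $(W^t\mathbf 1_{\Sigma_m})_i\ge c$. Also $(1-s)s^t\ge c\lambda^{-2}$. Summing over these $t$ proves the first part of (2.2) for some $\epsilon_*$.

The upper bound in (A.1) implies $\sum_j(W^t)_{ij}|i-j|^2\le Ct$. If $i\in\Sigma_l$ with $|l-m|_\infty>L$, then $i$ has distance at least $L\lambda$ from $\Sigma_m$. Hence
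$$g_m(i)\le\frac C{L^2\lambda^2}(1-s)\sum_{t=0}^\infty ts^t=\frac{8\Lambda C}{L^2}.$$
For large $L$, this proves the second part of (2.2).

To prove (2.3), write $g:=g_m[x]$, $z:=g_m[x']-g$, and $\epsilon:=\|x'-x\|_\infty$. Testing (2.1) with $g$ gives
$$\|\nabla g\|_2^2+\lambda^{-2}\|g\|_2^2\le\lambda^{-2}|\Sigma_m|=1.$$
Lemma A.1 with $F=0$, $f=\lambda^{-2}(\mathbf 1_{\Sigma_m}-g)$, and $M=2$ yields $[\nabla g]_r\le C(r/\lambda)^\alpha$ for every centre $i$.

The difference $z$ satisfies the equation of Lemma A.1 for the conductivity $x'$, with $F=(x-x')\nabla g$ and $f=-\lambda^{-2}z$. Testing with $z$ gives $\|\nabla z\|_2\le\epsilon$ and $\|z\|_2\le\lambda\epsilon$. The lemma therefore applies with $M=C\epsilon$, and
$$[\nabla z]_r\le C\epsilon^2(r/\lambda)^\alpha.$$

Let $\bar z_r$ be the mean of $z$ over $\mathcal B_r$. In two dimensions, Poincaré's inequality gives
$$|z_i-\bar z_1|\le C[\nabla z]_1^{1/2},\qquad|\bar z_r-\bar z_{2r}|\le C[\nabla z]_{2r}^{1/2}.$$
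For the power of two $r_*\in[\lambda,2\lambda)$, we have $|\bar z_{r_*}|\le\|z\|_2/r_*\le\epsilon$. Summing the geometric series over the dyadic radii up to $r_*$ gives $|z_i|\le C\epsilon$. Since $i$ was arbitrary, (2.3) follows. ∎
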